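\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\Reach}{\textsc{Reach}}
\newcommand{\Synchro}{\textsc{Synchro}}
\newcommand{\inc}{\mathtt{inc}}
\newcommand{\dec}{\mathtt{dec}}
\newcommand{\zero}{\mathtt{zero}}
\newcommand{\give}{\mathsf{g}}
\newcommand{\take}{\mathsf{t}}
\newcommand{\send}{\mathit{send}}
\newcommand{\recv}{\mathit{recv}}
\newcommand{\done}{\mathit{done}}
\newcommand{\goal}{\mathit{goal}}

\title{Initial-Value Thresholds for Parameterized Networks\\ with One Shared Counter or with Semaphores}
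\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roupin and Sangnier studied networks of identical processes sharing counters that start at $0$. They showed that reachability (one process gets to a final state) and synchronization (all of them do) can be decided in polynomial time if there is a single counter or if there are no zero-tests. For these two classes, we determine exactly which fixed initial values preserve tractability. With a single counter and zero-tests, synchronization is Ackermann-complete for every initial value $v\geq 1$, while reachability is \textsc{NL}-complete for $v\leq 2$ and \textsc{ExpSpace}-complete for $v\geq 3$. Without zero-tests, synchronization is Ackermann-complete for every non-zero initial vector of dimension at least two, and reachability is \textsc{ExpSpace}-complete for the same vectors except $(1,0)$ and $(0,1)$. The remaining cases of the two classes are solvable in polynomial time.
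\end{abstract}

\section{Introduction}

\textit{Crowds of identical processes.} Parameterized verification asks whether a protocol is correct however many processes run it. Its cost depends heavily on whether one process can be told apart from the others. For communication by rendez-vous, state reachability is polynomial when all processes start in the same state, and \textsc{ExpSpace}-complete when there is a leader \cite{GS92,Esp14}. The reason is that a network with a leader can simulate a Vector Addition System with States (VASS).

\medskip\noindent
\textit{Sharing counters.} In the model of Roupin and Sangnier \cite{RS26}, there is no leader, and processes interact only by incrementing, decrementing and zero-testing shared counters. The problem \Reach{} asks whether some process can get to a final state, and \Synchro{} asks whether all of them can be there together. Both are undecidable in general. The same paper solves them in polynomial time for two classes: protocols with one counter and protocols without zero-tests.

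\medskip\noindent
\textit{Varying the initial values.} These algorithms assume that all counters start at $0$. This limits the application proposed in \cite{RS26}: a counter without zero-tests is a semaphore, and semaphores often start with some permits. Roupin and Sangnier point out that a counter starting at $1$ singles out a process, which can then simulate a VASS. Running the VASS on the shared counters, however, takes one shared counter per dimension. It says nothing about one-counter protocols. It also says little about a fixed number of semaphores, because in fixed dimension and with unit updates, VASS coverability is in \textsc{NL} \cite{Rac78,RY86} and reachability is primitive recursive \cite{LS19}. One could therefore hope that initial values remain manageable when there are few counters.

\medskip\noindent
\textit{Our contributions.} We show that one counter with zero-tests already has the full complexity of VASS of unbounded dimension. If its initial value is changed from $0$ to $1$, \Synchro{} goes from polynomial time to Ackermann-complete. \Reach{} stays in \textsc{NL} for the initial values $1$ and $2$, and is \textsc{ExpSpace}-complete from $3$ on. Without zero-tests, the same lower bounds hold for two semaphores, with one initial permit for \Synchro{} and two for \Reach.

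We match these bounds with algorithms, and so classify every fixed initial vector in the two decidable classes of \cite{RS26}. In Table~\ref{tab:results}, $k$ is the number of counters and $|\vv|$ is the sum of their initial values. Protocols that combine zero-tests with several counters are not considered here.

\begin{table}[htbp]
\centering\small
\begin{tabular}{||l|l|c|c||}
\hline
 & Initial values & \Reach & \Synchro\\
\hline\hline
One counter & $v=0$ & \textsc{NL}-c. \cite{RS26} & in \textsc{Ptime} \cite{RS26}\\
with zero-tests & $v\in\{1,2\}$ & \textsc{NL}-c. [Thm.~\ref{thm:small}] & Ackermann-c. [Thm.~\ref{thm:one}]\\
 & $v\geq 3$ & \textsc{ExpSpace}-c. [Thm.~\ref{thm:one}] & Ackermann-c. [Thm.~\ref{thm:one}]\\
\hline
No zero-test & $\vv=\mathbf 0$ & in \textsc{Ptime} \cite{RS26} & in \textsc{Ptime} \cite{RS26}\\
 & $k=1$ & in \textsc{Ptime} [Thm.~\ref{thm:reachsem}] & in \textsc{Ptime} [Thm.~\ref{thm:syncsem}]\\
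 & $k=2$, $|\vv|=1$ & in \textsc{Ptime} [Thm.~\ref{thm:reachsem}] & Ackermann-c. [Thm.~\ref{thm:sem}]\\
 & any other $\vv$ & \textsc{ExpSpace}-c. [Thm.~\ref{thm:sem}] & Ackermann-c. [Thm.~\ref{thm:sem}]\\
\hline
\end{tabular}
\caption{Complexity for each fixed initial vector (``-c.'' stands for ``-complete'')}
\label{tab:results}
\end{table}

All the lower bounds rest on one construction. A process that holds three indistinguishable tokens can transmit an arbitrary number $r$ while handing them over: the middle token goes back and forth $r$ times. If a third process interferes, or if the receiver expects another number, nobody can ever collect the three tokens again. Three tokens without values thus behave as one token that carries a value.

\medskip\noindent
\textit{Link with rendez-vous and token passing.} We borrow from earlier lower bounds for crowds \cite{GS92,Esp14,HS20} the representation of a VASS counter by a number of waiting processes. Those results allow the alphabet of messages, or the shared store, to grow with the input. Our construction shows that one message suffices (Remark~\ref{rem:rdv}), which to our knowledge is new. That the final configuration can be used to single out a process is also known for rendez-vous networks \cite{BER21}; here this role is played by the non-negativity of the final counter values. The translation from one shared counter to rendez-vous on one message is due to \cite{RS26}. We use it for our upper bounds, and a converse translation for the lower bounds. Finally, systems passing a single token without a value have cut-offs for large classes of properties, whereas a token with values leads to undecidability on rings \cite{EN03,AJKR14}. Our networks have no topology, and their power comes from the ability of a process to hold several tokens at once.

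\section{Networks with initialized counters}

\subsection{Counter protocols}

We use the model of \cite{RS26} and change only the initial values. We write $[i,j]$ for the set of integers between $i$ and $j$, and $|\vv|$ for the sum of the entries $\vv[1],\dots,\vv[k]$ of $\vv\in\nat^k$.

\begin{definition}[Counter protocol]
A \emph{protocol} $(Q,k,q_{in},q_f,E)$ has a finite set $Q$ of states, $k\geq1$ counters, two distinct states $q_{in}$ and $q_f$, and a set $E$ of edges between states. Each edge is labeled by $\tau$, $\inc(c)$, $\dec(c)$ or $\zero(c)$, with $c\in[1,k]$. The protocol is \emph{zero-test free} if no label $\zero(c)$ occurs. We omit $c$ when $k=1$.
\end{definition}

A configuration gives a state to each of $n\geq1$ processes and a value in $\nat$ to each counter. In a step, one process takes an edge leaving its state. The action $\inc(c)$ adds one unit to counter $c$, and $\dec(c)$ removes one and requires the counter to be positive. The action $\zero(c)$ requires the counter to be $0$, and $\tau$ does nothing. A \emph{run} is a finite sequence of steps, and its \emph{moments} are the positions before, between and after the steps. A \emph{run from $\vv$} starts with all processes in $q_{in}$ and counter values $\vv$. A process in $q_{in}$ that has not moved is \emph{fresh}. Fresh processes can be added to any run.

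\subsection{Verification problems and known results}

Each vector $\vv\in\nat^k$ defines two problems, whose input is a protocol with $k$ counters.
\begin{itemize}
\item \Reach$[\vv]$: for some number of processes, does a run from $\vv$ end with a process in $q_f$?
\item \Synchro$[\vv]$: for some number of processes, does a run from $\vv$ end with all processes in $q_f$? We call such a run \emph{synchronizing}.
\end{itemize}
The vector $\vv$ is fixed and is not part of the input. When $k=1$ we write $v$ for $\vv$.

A \emph{VASS} is a zero-test free protocol executed by a single process from $\mathbf 0$, its number of counters being part of the input. It \emph{reaches} $(q,\zz)$ if a run ends in state $q$ with counter values $\zz$.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item Whether a VASS reaches $(q_f,\zz)$ for some $\zz$ (\emph{coverability}) is \textsc{ExpSpace}-complete \cite{Lip76,Rac78}.
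\item Whether a VASS reaches $(q_f,\mathbf 0)$ (\emph{reachability}) is Ackermann-complete \cite{CO21,Ler21,LS19}.
\item For a single process with one counter and zero-tests, one can decide in \textsc{NL} whether $(q,0)$ leads to $(q',0)$, and whether it leads to $q'$ with some counter value \cite{CCHPW19}.
\end{enumerate}
\end{theorem}

We also need the normal form of Roupin and Sangnier.

\begin{lemma}[\cite{RS26}]\label{lem:normal}
Consider a run of a one-counter protocol that starts and ends with counter value $0$. Its steps can be reordered into a run with the same first and last configurations that is a sequence of blocks of two kinds: a run of a single process from value $0$ to value $0$, or an increment by one process followed by a decrement by another.
\end{lemma}

\subsection{Useful notations}

A path of a protocol is \emph{initial} if it starts in $q_{in}$, and \emph{complete} if it also ends in $q_f$. We describe labels of paths by regular expressions, and put $Z=(\tau+\zero)^\ast$.

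When there is one counter, the \emph{level} of a path is its number of decrements minus its number of increments. The levels \emph{along} a path are those of its prefixes, including the empty one. The level of a process at some moment is the level of the path it has followed so far. The counter always equals its starting value minus the sum of the levels. In particular, erasing a process from a run does not lower the counter at any moment where this process has a non-negative level.

\section{Simulating a VASS with a single message}\label{sec:sim}

In this section there is no shared counter. Processes have two actions, $\give$ (give a token) and $\take$ (take a token). We fix $H\geq3$ and $e\in\{1,2\}$. The value $e=2$ will serve for semaphores, which cannot prevent a process from taking back the token it has just given. Put $G=\give^e$ and $T=\take^e$, and for $r\in\nat$ define
\[
\send_r=G\,(GT)^r\,G^{H-1},\qquad \recv_r=T\,(TG)^r\,T^{H-1}.
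\]
These two words have length $e(H+2r)$ and are opposite letter by letter. Count $\take$ as $+1$ and $\give$ as $-1$. Then $\recv_r$ leads from $0$ to $eH$, and $\send_r$ leads from $eH$ to $0$. Since $H\geq3$, both stay strictly between these two values on the way.

\begin{example}
Let $H=3$ and $e=1$. Along $\send_1=\give\give\take\give\give$, a process holds $3,2,1,2,1,0$ tokens. Along $\recv_1=\take\take\give\take\take$, its partner holds $0,1,2,1,2,3$ tokens.
\end{example}

Let $V$ be a VASS with $d$ counters and states $0,\dots,m$, where $0$ is initial and $m\geq1$ is final. The state of $V$ will be the number transmitted with the tokens, and its $j$-th counter will be the number of processes waiting in a state $w_j$.

We build an automaton $W$ with \emph{resting states} $q_{in},w_1,\dots,w_d,\done$ and a further state $\goal$. It consists of the following paths, each with its own intermediate states:
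\begin{itemize}
\item from $q_{in}$ to $w_j$, labeled $\recv_r\,\send_{r'}$, for each edge $(r,\inc(j),r')$ of $V$;
\item from $w_j$ to $\done$, labeled $\recv_r\,\send_{r'}$, for each edge $(r,\dec(j),r')$;
\item from $q_{in}$ to $\done$, labeled $\recv_r\,\send_{r'}$, for each edge $(r,\tau,r')$;
\item from $q_{in}$ to $\goal$, labeled $\recv_m$.
\end{itemize}
We write $W^-$ for $W$ without the last path. One additional process, the \emph{source}, has a path of its own, labeled $\send_0$ and ending in $\done$.

\begin{definition}[Play]
A \emph{play} is an interleaving of a prefix of the path of the source with initial paths of $W$, one for each other process, in which the letters alternate $\give,\take,\give,\take,\dots$, starting with $\give$. It is \emph{strict} if each $\take$ and the $\give$ just before it belong to different processes.
\end{definition}

\begin{lemma}\label{lem:sim}
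\begin{enumerate}
\item If $V$ reaches $(m,\zz)$, then some strict play ends with one process in $\goal$, with $\zz[j]$ processes in each $w_j$, and with all the others in $\done$. The process going to $\goal$ starts after the source has finished.
\item Consider a play in which a process enters $\goal$, and assume it is strict if $e=1$. Then this step is the last one, and $V$ reaches $(m,\zz)$, where $\zz[j]$ is the final number of processes in $w_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, follow the run of $V$. Assign to each edge a fresh process, or a process waiting in $w_j$ if the edge decrements counter $j$, and finish with a fresh process going to $\goal$. Each of them executes its word $\recv_r$ against the word $\send_r$ of its predecessor, the first predecessor being the source. In each pair of opposite letters, we schedule $\give$ first.

For the second item, let the \emph{height} of a process be its number of $\take$ minus its number of $\give$, plus $eH$ for the source. Heights lie in $[0,eH]$, and height $0$ means being in a resting state. By alternation, the heights sum to $eH$ after an even number of steps and to $eH-1$ after an odd number.

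Call a moment \emph{full} if some process, the \emph{holder}, has height $eH$. At a full moment all other processes are resting, and the next letter must be $\give$. The first moment of the play is full. So is the moment where $\goal$ is entered, and no step can follow it, because resting processes can only take.

Consider two consecutive full moments. At the first, the holder $p$ is about to execute some $\send_r$. At the second, the holder $p'$ has just completed some $\recv_{r'}$. We claim that $r=r'$.

A process that starts a word $\recv$ keeps a positive height until it becomes the holder. Hence only $p'$ can start such a word between the two moments, and only $p$ and $p'$ move. We have $p\neq p'$, since $\send_r$ begins with $\give\give$ and letters alternate. So this segment of the play is an interleaving of exactly $\send_r$, by $p$, and $\recv_{r'}$, by $p'$. It suffices to show that these words have the same length.
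\begin{itemize}
\item \textbf{Case $e=1$.} By strictness, each pair $\give\take$ of the segment contains one step of each process.
\item \textbf{Case $e=2$.} We cut the segment into blocks of four steps, two by each process. Suppose that both processes have executed an even number of letters of their words, and that the segment continues. The next step is a $\give$ by one of them, say $x$. Call the other one $y$. The next letter of $x$ is again $\give$, so the second step is a $\take$ by $y$. The next letter of $y$ is again $\take$, so the third step is a $\give$ by $x$. If the fourth step were a $\take$ by $x$, both processes would be in the middle of a factor $\take\take$ while the play needs a $\give$, and they could not complete their words. So the fourth step belongs to $y$.
\end{itemize}

This proves the claim. Each holder other than the first and the last is in the middle of a path of $W$ that comes from an edge of $V$. By the claim, these edges form a path from $0$ to $m$. A process that executes an edge $\dec(j)$ comes from $w_j$, so it executed an edge $\inc(j)$ earlier, and it stops afterwards. Hence no counter of $V$ becomes negative, and the final value of counter $j$ is the number of processes left in $w_j$.
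\end{proof}

\begin{remark}\label{rem:rdv}
For $e=1$, the strict plays of even length are the runs of a rendez-vous network with one message, whose leader is the source. State reachability is therefore \textsc{ExpSpace}-hard for such networks. Merging $\goal$ and $\done$ shows that bringing all processes to a given state is Ackermann-hard: as the heights sum to $H$, one process must have followed the path to $\goal$.
\end{remark}

\section{The intractable cases}

\subsection{Upper bounds through VASS}

Without zero-tests, it is enough to count the processes in each state. With one counter, Lemma~\ref{lem:normal} lets us remove the zero-tests first.

\begin{lemma}\label{lem:upper}
For every fixed $\vv$, on one-counter protocols and on zero-test free protocols, \Reach$[\vv]$ reduces in polynomial time to VASS coverability, and \Synchro$[\vv]$ to VASS reachability.
\end{lemma}

\begin{proof}
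The VASS has a counter $x_q$ for each state $q$, and first gives $x_{q_{in}}$ an arbitrary positive value. For a zero-test free protocol, it also has copies of the shared counters. It sets them to $\vv$ and simulates the edges directly.

For a one-counter protocol, it has one more counter $y$ and control states $v,v-1,\dots,0$ and $\mathit{end}$. It begins in $v$. In control state $i\in[0,v]$, which stands for counter value $i$, it may:
\begin{enumerate}
\item[(a)] move a process from $q$ to $q'$ if a single process can go from $(q,0)$ to $(q',0)$, where zero-tests are allowed only if $i=0$;
\item[(b)] move two distinct processes, one along an $\inc$ edge and one along a $\dec$ edge;
\item[(c)] if $i>0$, move a process along a $\dec$ edge and go to control state $i-1$;
\item[(d)] add $i$ to $y$ and go to $\mathit{end}$.
\end{enumerate}
In $\mathit{end}$ it simulates all edges except zero-tests, with $y$ as the counter. The pairs in (a) are computed by Theorem~\ref{thm:known}. Every run of this VASS yields a run of the protocol.

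Conversely, a run of the protocol without zero-tests is simulated in $\mathit{end}$. Any other run can be written $\rho_1\rho_2\rho_3$, where $\rho_2$ goes from the first zero-test to the last. Put before $\rho_1$ an auxiliary process, with states of its own, that makes $v$ increments starting from $0$, and apply Lemma~\ref{lem:normal}. The auxiliary process occurs in exactly $v$ blocks, all of the second kind, and we simulate them by (c). The other blocks contain no zero-test and are simulated by (a) and (b). The normal form of $\rho_2$ is then simulated in control state $0$, and $\rho_3$ in $\mathit{end}$.

In both constructions, for \Reach{} the VASS enters its final state by decrementing $x_{q_f}$. For \Synchro{} it enters a final state in which it can only decrement $x_{q_f}$ and the copies of the shared counters.
\end{proof}

\subsection{One counter with zero-tests}

We take $e=1$, and \emph{translate} $\give$ into the two steps $\inc\;\zero$ and $\take$ into $\dec$. A pair $\give\take$ of a strict play can be executed from counter value $0$: the giver increments, the taker decrements, and the giver passes its test. The next lemma shows that every run can be rearranged in this way. The initial units are treated as gifts from an extra process.

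\begin{lemma}\label{lem:pair}
Consider a run that starts with counter value $c$ and in which, after an increment, the next step of the same process, if any, is a zero-test. Add a fictitious process that makes $c$ increments before the run. For $i=1,2,\dots$ up to the number of decrements, list the $i$-th increment and then the $i$-th decrement. Then the two steps of each pair belong to different processes. Moreover, for each process, the listed steps form a prefix of its sequence of increments and decrements, and an unlisted increment of a real process is its last step.
\end{lemma}

\begin{proof}
The $i$-th increment precedes the $i$-th decrement, and the counter is positive between them. If there is no $i$-th decrement, the counter stays positive until the end. A real process that made the $i$-th increment cannot move during this period. So it does not make the $i$-th decrement, and postponing its increment until just before that decrement keeps its steps in order. If the increment is unlisted, the process never moves again. The fictitious process makes no decrement, and its increments are listed in order.
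\end{proof}

When $v\geq3$, the initial content of the counter can play the part of the source.

\begin{lemma}\label{lem:onereach}
Let $v\geq3$ and $H=v$. The translation of $W$, with $q_f=\goal$, is a positive instance of \Reach$[v]$ if and only if $V$ reaches $(m,\zz)$ for some $\zz$.
\end{lemma}

\begin{proof}
Here $\send_0=\give^v$ and $\recv_0=\take^v$. If $V$ reaches $(m,\zz)$, take the play constructed for Lemma~\ref{lem:sim}(1). The first receiver takes the $v$ initial units, and the rest of the play is executed pair by pair.

Conversely, apply Lemma~\ref{lem:pair} with $c=v$ to a run that reaches $\goal$. We get a strict play whose source is the fictitious process. The edge entering $\goal$ is a decrement, so it is listed, and Lemma~\ref{lem:sim}(2) applies.
\end{proof}

For \Synchro, one initial unit is enough. A process may create the tokens it needs, as long as it destroys them later. If it also destroys the initial units, only one process can behave in this way in a synchronizing run.

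Let $v\geq1$ and $H=v+2$. Take the translation of $W^-$ with $q_f=\done$, and add a \emph{leader path} from $q_{in}$ to $q_f$, labeled by $\dec^v$ followed by the translation of $\send_0\,\recv_m$.

\begin{lemma}\label{lem:onesync}
This protocol has a synchronizing run from $v$ if and only if $V$ reaches $(m,\mathbf 0)$. Every such run ends with counter value $0$.
\end{lemma}

\begin{proof}
If $V$ reaches $(m,\mathbf 0)$, one process empties the counter and then acts, in the play of Lemma~\ref{lem:sim}(1), first as the source and later as the process going to $\goal$.

Conversely, consider a synchronizing run. The leader path has level $v$ and every other complete path has level $0$. Since the final counter value is non-negative, at most one process follows the leader path. We call it the leader, and the others workers.

As long as no leader has completed $\dec^v$, all levels are non-negative and their sum is at most $v<H$. During this period no worker completes a word $\recv$, so every worker that has moved has a positive level. It follows that there is a leader, so that the final value is $0$. It also follows that no worker has moved when the leader completes $\dec^v$.

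Apply Lemma~\ref{lem:pair} with $c=0$ to the rest of the run. Every increment is followed by a zero-test, so all increments are listed. Viewing the leader as two processes, the source and a process going to $\goal$, we obtain a strict play that leaves no process in any $w_j$. By Lemma~\ref{lem:sim}(2), $V$ reaches $(m,\mathbf 0)$.
\end{proof}

Both protocols are computed from $V$ in polynomial time. With Theorem~\ref{thm:known} and Lemma~\ref{lem:upper}, we obtain our main result.

\begin{theorem}\label{thm:one}
For one-counter protocols, \Reach$[v]$ is \textsc{ExpSpace}-complete for every $v\geq3$, and \Synchro$[v]$ is Ackermann-complete for every $v\geq1$.
\end{theorem}

\begin{remark}
The problems of \cite{RS26} ignore the final counter value, and this too is essential. In the protocol of Lemma~\ref{lem:onesync} for $v=1$, reverse all edges, exchange $\inc$ with $\dec$, and exchange $q_{in}$ with $q_f$. This reverses the runs. So with one counter starting at $0$, it is Ackermann-hard to decide whether some synchronizing run ends with value exactly $1$.
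\end{remark}

\subsection{No test and at least two counters}

We now enforce alternation with a single unit that moves between two counters, as in a split binary semaphore \cite{Dij79}. Plays need no longer be strict, so we take $e=2$.

Let $k\geq2$, $\vv\neq\mathbf 0$ and $H=|\vv|+2$. If $k\geq3$ and $|\vv|=1$, rename the counters so that $\vv[3]=1$. Translate $\give$ into $\dec(1)\,\inc(2)$ and $\take$ into $\dec(2)\,\inc(1)$. To the translation of $W^-$, add a leader path from $q_{in}$ to $q_f$ labeled
\[
\underbrace{\dec(1)^{\vv[1]}\cdots\dec(k)^{\vv[k]}}_{\text{preamble}}\;\inc(1)\;\send_0\;\recv_m\;\dec(1),
\]
where the two words are translated as well. Call this protocol $P_\forall$ if $q_f=\done$, and $P_\exists$ if $q_f$ is a new state.

\begin{lemma}\label{lem:sem}
\begin{enumerate}
\item $P_\forall$ is a positive instance of \Synchro$[\vv]$ if and only if $V$ reaches $(m,\mathbf 0)$.
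\item If $|\vv|\geq2$ or $k\geq3$, then $P_\exists$ is a positive instance of \Reach$[\vv]$ if and only if $V$ reaches $(m,\zz)$ for some $\zz$.
\end{enumerate}
\end{lemma}

\begin{proof}
For both ``if'' parts, one process executes the preamble and $\inc(1)$. The play of Lemma~\ref{lem:sim}(1) is then executed letter by letter, this process acting as the source and as the process going to $\goal$. The play ends with $\take$, so the last $\dec(1)$ is enabled.

For the converses, call \emph{workers} the processes that do not take the leader path. Consider a run up to the first moment where a preamble is completed. For each process, let $\delta$ be its number of $\dec(2)$ minus its number of $\inc(2)$. These numbers are non-negative and sum to at most $\vv[2]<2H$. So no worker completes a word $\recv$, and every worker that has moved has $\delta>0$. In particular, nobody reaches $q_f$ unless a preamble is completed.

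Call \emph{leader} the first process to complete the preamble. At that moment it has $\delta=\vv[2]$, so no worker has moved. Hence no increment has taken place, the leader has taken all the initial units, and no other process has moved at all.

After the next step, $\inc(1)$, the counters contain a single unit. Suppose that no second process enters the leader path. A process that starts a letter takes the only unit, and nobody else can move until it finishes this letter. The position of the unit forces the letters to alternate, starting with $\give$. After the last step of the leader, nobody can move. Thus, if the leader reaches $q_f$, splitting it into two processes gives a play in which $\goal$ is entered and which contains all the steps of the workers. Lemma~\ref{lem:sim}(2) then gives both conclusions.

It remains to exclude a second process on the leader path. This path lowers the sum of the counters by $|\vv|$, and the other complete paths of $P_\forall$ preserve it. So there is no second such process in a synchronizing run. Now consider $P_\exists$. If $|\vv|=1$ and $k\geq3$, the path starts with $\dec(3)$, and counter $3$ is never refilled. If $|\vv|\geq2$, a second process entering the path takes the only unit and must then decrement again. All counters are $0$ and no process can increment, so the run is blocked with nobody in $q_f$.
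\end{proof}

Together with Theorem~\ref{thm:known} and Lemma~\ref{lem:upper}, this gives the following result.

\begin{theorem}\label{thm:sem}
Let $k\geq2$ and $\vv\in\nat^k\setminus\{\mathbf 0\}$. For zero-test free protocols, \Synchro$[\vv]$ is Ackermann-complete. If moreover $|\vv|\geq2$ or $k\geq3$, then \Reach$[\vv]$ is \textsc{ExpSpace}-complete.
\end{theorem}

\section{Solving \Reach{} in the remaining cases}

\subsection{One counter with at most two initial units}

We show that the value $3$ in Theorem~\ref{thm:one} is optimal. Intuitively, two tokens can be handed over in only one way, so a handover carries no information.

Fix $v\in\{1,2\}$ and a one-counter protocol. Call a run from $v$ \emph{conservative} if no level is ever negative. All levels then lie in $[0,v]$. A \emph{node} is a pair $(q,h)$ of a state and a level, and $A$ denotes the set of nodes that are occupied in conservative runs.

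\begin{lemma}\label{lem:cons}
Assume that some initial path has its label in $\tau^\ast\dec$. Then membership in $A$ is decidable in \textsc{NL}. Moreover, if $(q,0)\in A$, then for every $N$ some run from $v$ ends with at least $N$ processes in $q$.
\end{lemma}

\begin{proof}
By assumption, fresh processes can empty the counter at any time. Let $R_h$ be the set of end nodes of the initial paths along which the levels stay in $[0,h]$. Clearly $A\subseteq R_v$.

A \emph{relay} is a process waiting at the start of a path labeled in $\dec\,Z\,\inc$. If the counter has value $c$, then $c$ relays can take one unit each, pass their own tests, let any other process pass a test, and return the units. With enough relays, zero-tests can therefore be ignored. In particular:
\begin{quote}
$(\ast)$ If conservative runs lead to counter value $v$ with arbitrarily many relays, then $A=R_v$. The second claim then holds by sending processes along the same path one after the other.
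\end{quote}

If some initial path is labeled in $\tau^\ast\dec\,Z\,\inc$, then $(\ast)$ applies. Assume from now on that there is none. Before the first increment of a conservative run there are at most $v$ decrements, and zero-tests succeed only after $v$ of them. The process making the first increment has a positive level just before it. Its path is thus labeled in $\tau^\ast\dec\,\tau^\ast\dec\,Z\,\inc$, and $v=2$.

If $v=1$, or if there is no initial path of this form, conservative runs contain no increment. Then $A$ consists of the end nodes of the initial paths labeled in $Z$, in $\tau^\ast\dec\,Z$ or, if $v=2$, in $\tau^\ast\dec\,\tau^\ast\dec\,Z$. All of them can be followed by letting fresh processes empty the counter, and those labeled in $Z$ can be followed by any number of processes together.

So let $v=2$ and let such a path exist. A process that takes both units before any increment is the \emph{first owner}. Every conservative run with an increment has one. We need three definitions.
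\begin{itemize}
\item Condition (L) says that some initial path is labeled in $Z\,\dec\,Z\,\inc$.
\item An initial path is \emph{plain} if the levels along it lie in $[0,2]$ and no factor starting at level $2$ is labeled in $\inc\,Z\,\zero\,Z\,\dec$.
\item An \emph{owner path} is an initial path that begins with $\tau^\ast\dec\,\tau^\ast\dec$ and then stays at levels $1$ and $2$, except that its last step may lead to level $0$. If (L) fails, it must also be plain. We write $B$ for the set of end nodes of owner paths.
\end{itemize}

The first owner can follow any owner path. Indeed, while it holds both units, any number of fresh processes can follow paths labeled in $Z$. If (L) holds, this provides relays. If (L) fails, tests at level $2$ succeed, and a test at level $1$ is not followed by any decrement of the path, so a fresh process may empty the counter.

Conversely, in a conservative run, the first owner follows an owner path up to its first return to level $0$. Only plainness needs an argument. During this period the other processes have level at most $1$, so if (L) fails, none of them increments. A unit that one of them holds during a test therefore does not come back.

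\smallskip\noindent
\textbf{Case 1: no owner path ends at level $0$.} Then $A=B\cup R_1$. The inclusion from left to right holds because only the first owner can reach level $2$. To realize $R_1$, let the first owner follow a path labeled in $\tau^\ast\dec\,\tau^\ast\dec\,Z\,\inc$ and stop, leaving one unit. If (L) holds, relays allow every path with levels in $[0,1]$, repeatedly if it ends at level $0$. If (L) fails, these paths are labeled in $Z$ or in $Z\,\dec\,Z$. Any number of processes can follow the first factor $Z$ while the owner holds both units, and one of them can then take the free unit and continue.

\smallskip\noindent
\textbf{Case 2: some owner path ends at level $0$.} If (L) holds, $(\ast)$ applies. Otherwise write this path as $OO'$, where $O$ ends at level $2$ and $O'$ is labeled in $\inc\,Z\,\inc$. All tests of $O$ are at level $2$, so a fresh process can execute $O$ alone from counter value $2$. Call a configuration \emph{ready} if some process, the \emph{keeper}, has executed exactly $O$.

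From a ready configuration, a fresh process $x$ can follow any plain path, and we can restore a ready configuration each time $x$ returns to level $0$. Tests at level $0$ then succeed. An excursion between two visits to level $0$ has one of two forms.
\begin{enumerate}
\item[(i)] $\dec\,Z\,\inc$. The keeper increments and $x$ decrements. Both pass their tests, and both increment. A fresh process then executes $O$.
\item[(ii)] $\dec\,Z\,\dec\;M\;\inc\,Z\,\inc$, where $M$ goes from level $2$ to level $2$ and has tests only at level $2$. The keeper increments, $x$ decrements, and both pass their tests. The keeper increments again, and $x$ executes $\dec\,M\,\inc$. A fresh process executes $O$ up to and including its first decrement. Then $x$ finishes its excursion, and this process finishes $O$.
\end{enumerate}
For an unfinished last excursion, we stop these schedules early.

If some plain path contains an excursion of form (i), we can thus prepare any number of relays. With their help the keeper executes $O'$, and $(\ast)$ applies.

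Otherwise $A$ is exactly the set of end nodes of plain paths, and the second claim follows by repetition. To see that there is no other node, consider the first step of a conservative run after which the path of some process is not plain. This process has just gone from level $2$ to level $2$ through a test at level $1$. Another process had level $1$ during that test, level $0$ at both ends of this period, and level at most $1$ throughout. Its path is plain and contains an excursion of form (i), a contradiction.

\smallskip
Each condition and each set above is defined by the existence of a path in the product of the protocol with a fixed finite automaton. Since \textsc{NL} is closed under complement \cite{Imm88,Sze88}, the whole case distinction can be made in \textsc{NL}.
\end{proof}

It remains to deal with negative levels. They provide increments on demand, and so make the problem easier.

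\begin{theorem}\label{thm:small}
For one-counter protocols, \Reach$[1]$ and \Reach$[2]$ are \textsc{NL}-complete.
\end{theorem}

\begin{proof}
Hardness follows from graph reachability, using only $\tau$ edges. For the upper bound we use an observation from \cite{RS26}: if other processes can raise and lower the counter on demand, a fresh process can follow any path. In that situation the answer is positive exactly when a complete path exists.

Suppose that some initial path is labeled in $\tau^\ast\dec$. If an $\inc$ edge leaves a state $q$ with $(q,0)\in A$, Lemma~\ref{lem:cons} puts us in that situation. If not, every run is conservative, and we check whether $A$ contains a node with state $q_f$.

Suppose now that no initial path is labeled in $\tau^\ast\dec$. We check whether some initial path without zero-tests has a positive level. A shortest one leads a single process from value $0$ to value $0$ and then takes a $\dec$ edge, so this check is in \textsc{NL} by Theorem~\ref{thm:known}. If there is such a path, fresh processes can use it to lower a positive counter by one. It begins with $\tau^\ast\inc$, so they can also raise the counter, and the observation applies again. If there is none, no zero-test is ever passed, because the first one would need a process of positive level. Moreover, a single process can then follow every initial path without zero-tests. So we check whether one of these paths is complete.
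\end{proof}

\subsection{No test, and one counter or a single unit in two counters}

With one semaphore, a process can help the others only by reaching a negative level, and once this is possible it can be repeated at will. A \emph{pump of depth $D$} is a path of level $-1$ along which the levels are at most $D$. From a counter value of at least $D$, any number of processes can execute it in turn, each raising the counter by one. We state the next lemma with a leader, in order to use it for two counters as well.

\begin{lemma}\label{lem:leader}
Consider a zero-test free one-counter protocol, a state $\ell$, a set $S$ of states and a number $c$ written in unary. Runs start with counter value $c$, a leader in $\ell$, and any number of other processes in states of $S$. Given one or two target states and $b\in\{0,1\}$, one can decide in polynomial time whether a run ends with distinct processes in the target states and a counter value of at least $b$.
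\end{lemma}

\begin{proof}
Let $D$ be the least depth of a pump starting in $S$, or $\infty$ if there is none. If $D$ is finite, then $D\leq2|Q|$. Indeed, if a cycle of negative level is reachable from $S$, follow a simple path to a simple such cycle and iterate it. Otherwise, remove all cycles from a pump, which does not raise its level. In both cases stop when level $-1$ is first reached. So $D$ can be computed by searches in $Q\times[-1,2|Q|]$.

We claim that the required run exists if and only if one of the following holds:
\begin{enumerate}
\item[(a)] it exists with at most two processes besides the leader;
\item[(b)] the leader alone can reach a state $\ell'$ with a counter value of at least $D$, and the targets are reachable in the graph of the protocol, at most one from $\ell'$ and the others from $S$.
\end{enumerate}
Under (b), pumps make the counter large enough for all these paths. Conversely, consider a run as required. If no process other than the leader ever has a negative level, we erase those not needed for the targets and get (a). Otherwise, the first of them to reach level $-1$ has followed a pump, so its level was at least $D$ at some earlier moment. Erase all processes but the leader up to that moment. This leaves a run ending with a counter value of at least $D$, and (b) holds.

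Both conditions reduce to polynomially many queries on graphs and on single-process one-counter systems of polynomial size, to which Theorem~\ref{thm:known} applies.
\end{proof}

Now let $\vv=(1,0)$. Call a configuration \emph{rich} if counter $1$ is positive. A run from $\vv$ to a rich configuration can be repeated with fresh processes, because larger counter values disable nothing. Between two rich configurations only counter $2$ is in use, which allows a saturation procedure based on Lemma~\ref{lem:leader}.

\begin{theorem}\label{thm:reachsem}
For zero-test free protocols, \Reach$[\vv]$ is in \textsc{Ptime} if $k=1$, and if $k=2$ and $|\vv|=1$.
\end{theorem}

\begin{proof}
For $k=1$, apply Lemma~\ref{lem:leader} with $\ell=q_{in}$, $S=\{q_{in}\}$ and $c=v$. For $k=2$, we may assume $\vv=(1,0)$.

Repetition has two consequences. First, if each state of a set $S$ is occupied in some reachable rich configuration, then a rich configuration with arbitrarily many processes in every state of $S$ is reachable. Second, call counter $1$ \emph{free} if values at least $(2,0)$ are reachable, and counter $2$ free if values at least $(1,1)$ are reachable. A free counter can be made arbitrarily large while the other one has at least its initial value. As in \cite{RS26}, replacing its actions by $\tau$ then preserves the answer, and we are back to $k=1$.

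Start from $S=\{q_{in}\}$, and apply the following rules until a counter is declared free or $S$ is stable.
\begin{itemize}
\item For an edge $(s,\tau,q)$ with $s\in S$, add $q$ to $S$. For an edge $(s,\inc(c),q)$ with $s\in S$, declare $c$ free.
\item For an edge $(s,\dec(1),\ell)$ with $s\in S$, consider the system of Lemma~\ref{lem:leader} given by $\ell$, $S$, the value $0$ for counter $2$, and the edges that do not act on counter $1$. Let $(p,\inc(1),p')$ be an edge. If $p$ can be occupied with a positive counter value, declare counter $2$ free. If $p$ can be occupied, add $p'$ to $S$. If $p$ and $q$ can be occupied together by distinct processes, add $q$ to $S$.
\end{itemize}
By the first consequence, every state of $S$ is occupied in a reachable rich configuration, and every counter declared free is free.

Suppose that $S$ becomes stable and no counter is declared free. By induction along a run, every rich configuration has values $(1,0)$ and occupies only states of $S$. Indeed, from such a configuration only $\tau$ and $\dec(1)$ are possible. After $\dec(1)$ and until the next $\inc(1)$, the run belongs to one of the systems of the second rule. Hence $q_f$ is reachable if and only if it lies in $S$ or can be occupied in one of these systems. As $S$ grows at most $|Q|$ times, the procedure takes polynomial time.
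\end{proof}

\section{Solving \Synchro{} with no test and one counter}

Fix $v\in\nat$ and a zero-test free one-counter protocol. We may assume that a complete path exists and that every state lies on one. As in the analysis of $v=0$ in \cite{RS26}, we distinguish whether some complete path has a negative level, that is, increases the counter. A shortest-path computation decides this.

\subsection{Some complete path increases the counter}

In this case, the only question is whether the processes can start raising the counter.

\begin{lemma}\label{lem:incr}
Assume that some complete path has a negative level. There is a synchronizing run from $v$ if and only if there is one with a single process or there is an initial pump of depth $v$.
\end{lemma}

\begin{proof}
Given such a pump, let enough processes execute it to raise the counter above the length of a complete path of negative level. Any number of processes can then follow that path in turn, each raising the counter. Once the counter is large enough, the pumping processes go to $q_f$.

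If there is no such pump, no process ever has a negative level, since the first to get one would have followed such a pump. We can then erase all processes but one from a synchronizing run.
\end{proof}

\subsection{No complete path increases the counter}

Call a process \emph{neutral} if the complete path it follows has level $0$. A synchronizing run now has at most $v$ processes that are not neutral. A neutral process at a negative level is lending units to the others. We show that only the first and the last lender matter, because copies of them can lend any amount in between.

A \emph{sketch} is an interleaving of between $1$ and $v+2$ complete paths whose levels sum to at most $v$. Its counter starts at $v$ and ranges over the integers, subject to one condition: each moment with a negative counter is strictly preceded and strictly followed by moments where some neutral process has a negative level.

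\begin{lemma}\label{lem:sketch}
Assume that no complete path has a negative level. There is a synchronizing run from $v$ if and only if there is a sketch.
\end{lemma}

\begin{proof}
Consider a synchronizing run, and keep the processes that are not neutral. If no neutral process ever has a negative level, keep one arbitrary process as well. Otherwise let $s$ and $s'$ be the first and last moments where one has. At each of these moments exactly one neutral process has a negative level, and we keep these processes. Erase all the others. Their levels can be negative only strictly between $s$ and $s'$, so we obtain a sketch.

Conversely, consider a sketch. If its counter is never negative, it is a run. Otherwise define $s$ and $s'$ as above, and let $x$ and $y$ be the neutral processes at level $-1$ at these moments (possibly $x=y$). The counter is non-negative up to $s$ and from $s'$ on. Cut the path of $x$ at $s$ into $XX'$, and the path of $y$ at $s'$ into $YY'$. Let $N$ be the length of the sketch. We add $N$ copies of $x$ and $N$ copies of $y$, and make three changes.
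\begin{enumerate}
\item Take a moment before $s$ where $x$ has its maximal level $D\geq0$ along $X$. There, let $x$ finish $X$ at once, and then wait until $s$. The counter is now at least $D+1$, so the copies of $x$ can execute $X$ in turn. From then until $s$, the counter exceeds that of the sketch by at least $N$.
\item At $s$, the copies of $y$ execute $Y$ in turn, and then the copies of $x$ execute $X'$ in turn. Each of these executions starts from a counter value of at least $N$, so it is possible. Afterwards the counter exceeds that of the sketch by exactly $N$, and so it stays non-negative until $s'$.
\item From $s'$, let $y$ wait until a moment where, in the sketch, it has its maximal level $D'\geq0$ after $s'$. The counter is then at least $N+D'+1$. An execution of $Y'$ needs $D'+1$ units and lowers the counter by one, so $y$ and its copies can execute $Y'$ in turn. They end at level $0$, which is at most the level of $y$ in the rest of the sketch.
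\end{enumerate}
The result is a synchronizing run.
\end{proof}

\subsection{Result}

The conditions of Lemma~\ref{lem:incr} are checked by Theorem~\ref{thm:known} and by a search in $Q\times[-1,v]$.

Under the assumption of Lemma~\ref{lem:sketch}, every prefix and every suffix of a complete path has level at least $-|Q|$, because a simple path extends it to a complete path. The levels in a sketch therefore lie in $[-|Q|,v+|Q|]$. To search for a sketch, we store the states and levels of at most $v+2$ processes, a guess of which ones are neutral, and two bits for the condition on negative counter values. For fixed $v$, this is reachability in a graph of polynomial size, which settles the last entry of Table~\ref{tab:results}.

\begin{theorem}\label{thm:syncsem}
For every fixed $v\in\nat$, \Synchro$[v]$ is in \textsc{Ptime} for zero-test free one-counter protocols.
\end{theorem}

\begin{thebibliography}{99}

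\bibitem{AJKR14} B.~Aminof, S.~Jacobs, A.~Khalimov and S.~Rubin. Parameterized model checking of token-passing systems. In \emph{VMCAI'14}, pages 262--281, 2014.

\bibitem{BER21} A.~R. Balasubramanian, J.~Esparza and M.~Raskin. Finding cut-offs in leaderless rendez-vous protocols is easy. In \emph{FoSSaCS'21}, pages 42--61, 2021.

\bibitem{CCHPW19} D.~Chistikov, W.~Czerwi\'nski, P.~Hofman, M.~Pilipczuk and M.~Wehar. Shortest paths in one-counter systems. \emph{Logical Methods in Computer Science}, 15(1), 2019.

\bibitem{CO21} W.~Czerwi\'nski and {\L}.~Orlikowski. Reachability in vector addition systems is Ackermann-complete. In \emph{FOCS'21}, pages 1229--1240, 2021.

\bibitem{Dij79} E.~W. Dijkstra. A tutorial on the split binary semaphore. Manuscript EWD703, 1979.

\bibitem{EN03} E.~A. Emerson and K.~S. Namjoshi. On reasoning about rings. \emph{International Journal of Foundations of Computer Science}, 14(4), 2003.

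\bibitem{Esp14} J.~Esparza. Keeping a crowd safe: On the complexity of parameterized verification. In \emph{STACS'14}, 2014. Corrected version: arXiv:1405.1841.

\bibitem{GS92} S.~M. German and A.~P. Sistla. Reasoning about systems with many processes. \emph{Journal of the ACM}, 39(3):675--735, 1992.

\bibitem{HS20} F.~Horn and A.~Sangnier. Deciding the existence of cut-off in parameterized rendez-vous networks. In \emph{CONCUR'20}, pages 46:1--46:16, 2020.

\bibitem{Imm88} N.~Immerman. Nondeterministic space is closed under complementation. \emph{SIAM Journal on Computing}, 17(5):935--938, 1988.

\bibitem{Ler21} J.~Leroux. The reachability problem for Petri nets is not primitive recursive. In \emph{FOCS'21}, pages 1241--1252, 2021.

\bibitem{LS19} J.~Leroux and S.~Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. In \emph{LICS'19}, pages 1--13, 2019.

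\bibitem{Lip76} R.~J. Lipton. The reachability problem requires exponential space. Research report, Yale University, 1976.

\bibitem{Rac78} C.~Rackoff. The covering and boundedness problems for vector addition systems. \emph{Theoretical Computer Science}, 6:223--231, 1978.

\bibitem{RY86} L.~E. Rosier and H.-C. Yen. A multiparameter analysis of the boundedness problem for vector addition systems. \emph{Journal of Computer and System Sciences}, 32(1):105--135, 1986.

\bibitem{RS26} J.~Roupin and A.~Sangnier. Safety analysis of parameterized networks with shared counters. arXiv:2611.18175, 2026.

\bibitem{Sze88} R.~Szelepcs\'enyi. The method of forced enumeration for nondeterministic automata. \emph{Acta Informatica}, 26(3):279--284, 1988.

\end{thebibliography}

\end{document}
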